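# The VC Dimension of Decision Trees on Any Mixture of Feature Types, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leboeuf, LeBlanc and Marchand (2022) gave upper bounds on the growth function of binary decision trees on real-valued, ordinal and nominal features. We determine how far the resulting bounds on the VC dimension can be improved. For every tree structure with $N$ internal nodes, every mixture of the three types and all numbers of categories, we give an explicit formula for the VC dimension with additive error $O(N\log 2N)$. The error does not depend on the features, and its order is optimal for this formula. The shape of the tree enters only through the number of nodes with a leaf child. Its effect is bounded when all features are alike, but on a mixture it can separate two four-leaf trees by an unbounded amount. We characterize the asymptotic forms this effect can take. We also determine the growth function on real-valued and ordinal features, for every sample size, up to a factor depending only on $N$.

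## 1. Introduction

Tabular data usually combine measurements, ratings and unordered categories. Decision trees handle such data directly, since each node may test a feature of a different type. To quantify how much a tree can overfit, one therefore needs to know what each feature contributes to its VC dimension and how the contributions combine.

Leboeuf, LeBlanc and Marchand (2022) found the exact VC dimension of a stump on real-valued features. For larger trees and for categorical features, they obtained upper bounds. Their bound for mixtures charges an ordinal feature as much as a real-valued one, and a nominal feature at least as much.

We prove upper and lower bounds that, for a fixed tree, differ by a constant on every domain. Three consequences follow as the number $p$ of features grows.

- An ordinal feature gains from additional categories up to about $\sqrt{\log p}$ in a stump, but up to about $\log p$ in any larger tree.
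- Nominal features give the same VC dimension as binary features, up to a constant, however many categories they have.
- Mixing two feature types can raise the VC dimension of a balanced tree by an unbounded amount, while adding only a constant for a decision list of the same size.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 defines the quantity in which the results are expressed. Sections 5 and 6 treat stumps and general trees. The main proofs occupy Appendices A to D.

## 2. Related Work

On $p$ binary features, Simon (1991) proved that trees of rank at most $r$ have VC dimension $\sum_{i\le r}\binom pi$. Mansour (1997) stated the bounds $\Omega(N)$ and $O(N\log p)$ for trees with $N$ nodes. Aslan, Yıldız and Alpaydın (2009) computed small cases and fitted a regression formula. Yıldız (2015) solved the case of stumps on binary features and derived recursive lower bounds that add the contributions of subtrees.

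On $\ell$ real-valued features, Gey (2018) found the VC dimension of axis-parallel cuts. Leboeuf, LeBlanc and Marchand (2020) showed that the VC dimension of stumps is the largest $d$ with $2\ell\ge\binom d{\lfloor d/2\rfloor}$, and that of trees is $O(N\log(N\ell))$. The latter bound is still the one used in recent applications (arXiv:2612.18695). Their 2022 extension to categorical features is the work closest to ours. We know of no matching lower bound for arbitrary numbers of categories or for mixtures.

Our construction borrows several ideas. Giving each node a private block of examples is in the spirit of Yıldız's recursion and of the product construction in Frein, Lévêque and Sebő (2008). Appendix C adapts random coding for multiple-access channels (Ahlswede, 1971; Liao, 1972), and uses the greedy vectors of a supermodular function (Edmonds, 1970; Shapley, 1971). Appendix D completes a partial covering by a variant of the patching method for covering codes (Cooper, Ellis and Kahng, 2002; Krivelevich, Sudakov and Vu, 2003).

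## 3. Mathematical Setting

We use the model of Leboeuf et al. (2022) with two classes, $0$ and $1$. There are $p\ge2$ features. A real-valued feature takes values in $\mathbb R$. An ordinal or nominal feature $i$ takes values in $[K_i]=\{1,\dots,K_i\}$, where $K_i\ge2$. The list of types and numbers of categories is the *landscape*.

A node tests $x_i\le\theta$ on a real-valued or ordinal feature, with $\theta\in[K_i-1]$ in the ordinal case. On a nominal feature it tests $x_i=C$. A sign specifies which child receives the examples that pass the test.

A *tree class* $T$ fixes a binary tree with a set $V$ of $N\ge1$ internal nodes, called simply nodes. The tests, signs and leaf labels are free. The growth function $\tau_T(m)$ is the largest number of labelings that $T$ realizes on $m$ examples, repetitions allowed. It equals $2+2\pi_T^2(m)$, where $\pi^2_T$ is the 2-partitioning function of Leboeuf et al. The VC dimension is the largest $d$ with $\tau_T(d)=2^d$.

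Logarithms are in base 2, and
$$\lambda=\lceil\log p\rceil .$$
Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. We write $A\lesssim B$ for $A\le(2N)^{O(N)}B$.

## 4. Effective Sizes as a Framework

Most labelings of $m$ examples have $m/2+O(\sqrt m)$ ones. To shatter a sample, a tree must therefore realize many nearly balanced labelings. This constrains some nodes more than others.

**Definition 1 (Outer and inner nodes).** A node is *outer* if at least one of its children is a leaf, and *inner* otherwise. We denote by $k$ the number of outer nodes.

We always have $(N+1)/2\le k\le N$, and $k=N$ exactly for decision lists.

Moving the threshold of an outer node changes the labeling monotonically, so only $O(\sqrt m)$ of the labelings obtained in this way are nearly balanced. An inner node can avoid this restriction, because its two subtrees may output ones at the same rate. The next definitions count trees accordingly.

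**Definition 2 (Effective size).** The effective size of feature $i$ at scale $m$ is
$$q_i(m)=\begin{cases}m&\text{if $i$ is real-valued,}\\ \min\{K_i-1,\,m\}&\text{if $i$ is ordinal,}\\ 1&\text{if $i$ is nominal.}\end{cases}$$
We put $W(m)=\sum_iq_i(m)$.

**Definition 3 (Balanced count).** For $\sigma\ge1$ and positive integers $\mathbf q=(q_v)_{v\in V}$, let
$$w_\sigma(\mathbf q)=\min\Big\{1,\frac{\sigma}{\max_{u\text{ outer}}q_u}\Big\}\prod_{v\in V}q_v,
\qquad
G(m,\sigma)=\sum_{i\in[p]^V}w_\sigma\big((q_{i_v}(m))_{v\in V}\big).$$

The function $w_\sigma$ is the minimum of $\prod_vq_v$ and of the products $\sigma\prod_{v\ne u}q_v$ over outer $u$. It is thus nondecreasing in every argument and homogeneous of degree $N$ in $(\mathbf q,\sigma)$. For $x\ge1$ we get
$$G(m,x\sigma)\le x\,G(m,\sigma),\qquad G(m',\sigma')\le x^NG(m,\sigma)\quad\text{if }m'\le xm,\ \sigma'\le x\sigma. \tag{1}$$

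The value that matters most is $G(\lambda,\sqrt\lambda)$. Write $W=W(\lambda)$. Draw features independently, taking feature $i$ with probability $q_i(\lambda)/W$, and let $Q_1,Q_2,\dots$ be their effective sizes at scale $\lambda$. Then
$$G(\lambda,\sqrt\lambda)=W^N2^{-\Delta_k},\qquad
\Delta_k=-\log\mathbb E\min\Big\{1,\frac{\sqrt\lambda}{Q_1},\dots,\frac{\sqrt\lambda}{Q_k}\Big\}. \tag{2}$$

## 5. Analysis of Decision Stumps

A stump has one node, which is outer, and $w_\sigma(q)=\min\{q,\sigma\}$.

**Theorem 4 (VC dimension of decision stumps on a mixture of feature types).** On every landscape, the class of stumps has VC dimension
$$\log\sum_{i=1}^p\min\big\{q_i(\lambda),\sqrt\lambda\big\}+O(1).$$

This is the case $N=1$ of Theorem 5. It gives $\log p+O(1)$ on binary features and $\log p+\frac12\log\log p+O(1)$ on real-valued features, in agreement with the two known exact formulas.

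## 6. Analysis of General Decision Trees

In a larger tree, one node can offset the imbalance created by another. Balance then has to be paid for only once, as in Definition 3.

### 6.1 The Class of Decision Trees on a Mixture of Feature Types

**Theorem 5 (VC dimension of decision trees on a mixture of feature types).** Let $T$ have $N$ nodes, of which $k$ are outer. On every landscape,
$$\operatorname{VCdim}T=N\log W-\Delta_k+O(N\log 2N).$$

**Theorem 6 (Growth function of decision trees).** Let $d=\operatorname{VCdim}T$ and $m\ge d$. If no feature is nominal, or if $m\le2d$, then
$$\log\tau_T(m)=\log G\Big(m,\sqrt{m(m-d+1)}\Big)+O(N\log 2N).$$

For $m\le d$ we have $\tau_T(m)=2^m$, so all sample sizes are covered on real-valued and ordinal features. Appendix A proves both upper bounds, and Appendices B to D prove both lower bounds.

**Remark.** The order of the error in Theorem 5 cannot be reduced. For a decision list on $p=N$ binary features, the main term is $N\log N$. A list has rank one, so its VC dimension is at most $N+1$ by Simon's theorem.

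### 6.2 The Class of Decision Trees on a Single Type of Categorical Feature

**Corollary 7 (Ordinal and nominal features).** On $p$ ordinal features with $K$ categories each,
$$\operatorname{VCdim}T=N\log p+(N-1)\log\min\{K,\lambda\}+\log\min\{K,\sqrt\lambda\}+O(N\log2N).$$
Real-valued features behave as $K=\infty$. On $p$ nominal features with arbitrary numbers of categories,
$$\operatorname{VCdim}T=N\log p+O(N\log 2N).$$

*Proof.* If all effective sizes equal $q$, then $G(\lambda,\sqrt\lambda)=p^Nq^{N-1}\min\{q,\sqrt\lambda\}$. Apply Theorem 5. ∎

On the basis of their upper bounds, Leboeuf et al. (2022, Section 5.3) expected equality tests to be slightly more expressive than threshold tests. For the VC dimension with many features, the reverse holds for every tree, by an unbounded amount.

On large samples, the categories of a nominal feature do matter. This explains the restriction in Theorem 6.

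**Proposition 8 (Nominal features on large samples).** On $p\ge N$ nominal features with at least $m\ge k$ categories each,
$$\lfloor m/k\rfloor^k\le\tau_T(m)\le2(8p)^Nm^k.$$

*Proof.* For the upper bound, use induction, starting from a leaf with $N=k=0$. Suppose the two subtrees have bounds $C_lm^{k_l}$ and $C_rm^{k_r}$. Fix the feature and sign at the root.

If the root is outer, it has at most $m+1$ splits and $k=k_l+k_r+1$. If it is inner, then $k=k_l+k_r$ and $k_l,k_r\ge1$. In that case the nonempty categories $A$ satisfy $\sum_A|A|^{k_l}\le m^{k_l}$, and likewise for $k_r$. Allowing for the empty split, both cases give at most $2C_lC_rm^k$ labelings. Multiplying by $2p$ completes the induction.

For the lower bound, label one leaf child of each outer node with 1, and all other leaves with 0. Assign a block of $\lfloor m/k\rfloor$ examples to each outer node. Give each inner node a two-valued feature that directs blocks toward their nodes. One further feature gives each example its own category. Each outer node can then send any single example of its block to its leaf labeled 1. ∎

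### 6.3 The Role of the Tree Structure

By Theorem 5, the sequence $(\Delta_k)$ carries all the dependence of the VC dimension on shape, up to $O(N\log2N)$. We now describe its possible asymptotic forms.

**Corollary 9 (Possible effects of the shape).** On every landscape, the sequence $\Delta_0=0,\Delta_1,\Delta_2,\dots$ is nondecreasing, concave and at most $\frac12\log\lambda$.

Conversely, let $\psi:\{0,\dots,N\}\to[0,\frac12]$ be nondecreasing and concave, with $\psi(0)=0$. There are ordinal landscapes with $p\to\infty$ on which every tree with $N$ nodes satisfies
$$\operatorname{VCdim}T=N\log W-\psi(k)\log\log p+O_N(1).$$

*Proof.* We have
$$2^{-\Delta_k}=\int_0^1\Pr\big[\sqrt\lambda/Q_1>x\big]^k\,dx.$$
The probability equals 1 for $x<\lambda^{-1/2}$, which gives the upper bound. Monotonicity is clear, and concavity follows from the Cauchy–Schwarz inequality.

For the converse, write $\psi(k)=\min_j(s_jk+c_j)$, using the $N$ lines through consecutive points of its graph and the constant line $\frac12$. All $s_j$ and $c_j$ lie in $[0,\frac12]$. For a large integer $\Lambda$, take for each $j$ a group of $\lceil2^\Lambda\Lambda^{-s_j-c_j-1/2}\rceil$ ordinal features with $1+\lceil\Lambda^{1/2+c_j}\rceil$ categories.

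Then $\lambda\sim\Lambda$. Group $j$ has effective size $\Theta(\lambda^{1/2+c_j})$ and is drawn with probability $\Theta_N(\lambda^{-s_j})$. A sequence of groups $j_1,\dots,j_k$ therefore contributes $\Theta_N(\lambda^{-x})$ to the expectation in (2), where $x=\sum_as_{j_a}+\max_ac_{j_a}$. Replacing every group in the sequence by the one of least slope among them does not increase $x$. The least exponent is thus $\psi(k)$. ∎

In particular, among trees of a given size, those with the fewest outer nodes have the largest VC dimension on every landscape, up to $O(N\log2N)$.

**Example.** Take $\ell$ real-valued features and $\lceil\ell(\log\ell)^{5/6}\rceil$ binary features. On the mixture, $W=\Theta(\ell\lambda)$ and $2^{-\Delta_k}=\Theta(\lambda^{-k/6}+\lambda^{-1/2})$ for $k\le3$. Both structures with four leaves have VC dimension $3\log\ell+c\log\log\ell+O(1)$, with the following values of $c$.

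| Structure | Real-valued features only | Binary features only | Both |
|---|---|---|---|
| Decision list ($k=3$) | $5/2$ | $5/2$ | $5/2$ |
| Balanced tree ($k=2$) | $5/2$ | $5/2$ | $8/3$ |

The balanced tree gains by using a real-valued feature at its root and binary features below it.

## 7. Conclusion

We have determined the VC dimension of every fixed decision tree on every landscape up to an additive constant. The formula depends on the features through their effective sizes, and on the tree through its numbers of nodes and of outer nodes. The constants in our proof are large, so the effect of shape is an asymptotic statement. We leave open the constant term, the multiclass case, and the growth function on large samples for general landscapes with nominal features.

## Appendix A. Proof of the upper bounds

Let $d=\operatorname{VCdim}T$. Let $h$ be the binary entropy function, which satisfies $h(x)\le2\sqrt x$.

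On a sample of $m$ examples, identify a test with the set of examples that pass it. Each feature offers at most $m+1$ sets, and there are $2^{2N+1}$ choices of signs and labels. Hence
$$d\le2N+1+N\lambda+N\log(d+1).$$
The last term is at most $2N\sqrt d\le d/2+2N^2$. In the other direction, $\lambda$ examples have $2^{\lambda-1}-1<p$ partitions into two parts, and each can be realized at the root by its own feature. Therefore
$$\lambda\le d\le12N^2\lambda. \tag{3}$$

**Lemma 10.** Let $m\le24N^2\lambda$ and $\sigma\ge1$. On any $m$ examples, the number of realizable labelings whose number of ones is within $\sigma$ of $m/2$ is $\lesssim G(m,\sigma)$.

*Proof.* Put $s=(48N^2)^2$, and call a set of examples small if it has at most $m/s$ elements. There are at most $2^{mh(1/s)}\le2^\lambda<2p$ small sets. Distribute them arbitrarily among the features, at most two to each.

Let $\mathcal F_i$ contain the small sets assigned to $i$, together with:

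- its threshold sets, if $i$ is real-valued or ordinal; these are nested and number at most $2q_i(m)$;
- its categories that are not small, if $i$ is nominal; these number fewer than $s$.

Every test belongs to some $\mathcal F_i$, and $|\mathcal F_i|\le(s+5)q_i(m)$.

Fix the signs, the labels and $i\in[p]^V$, and let each node $v$ choose a set in $\mathcal F_{i_v}$. This gives at most $(s+5)^N\prod_vq_{i_v}(m)$ labelings.

Next, take an outer node $u$ and fix the sets at all other nodes. Sending more examples to a leaf child of $u$ can only change labels toward the label of that leaf. The threshold sets at $u$ thus produce a totally ordered family of labelings, of which at most $2\sigma+1$ lie in the required range. With the other members of $\mathcal F_{i_u}$, the count is at most $(s+5)\sigma$.

The least of these bounds is $(s+5)^Nw_\sigma((q_{i_v}(m))_v)$. Summing over signs, labels and $i$ proves the lemma. ∎

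**Upper bound of Theorem 5.** By Chebyshev's inequality, at least $\frac34 2^d$ labelings of a shattered sample have their number of ones within $\sqrt d$ of $d/2$. Lemma 10, (1) and (3) give
$$2^d\lesssim G(d,\sqrt d)\lesssim G(\lambda,\sqrt\lambda).$$

**Upper bound of Theorem 6.** Put $\sigma=\sqrt{m(m-d+1)}$. If $m\le2d$, Lemma 10 handles the labelings within $\sigma$ of $m/2$. By Hoeffding's inequality, the others number at most
$$2^{m+1}e^{-2(m-d+1)}\le2^d\lesssim G(\lambda,\sqrt\lambda)\le G(m,\sigma).$$
If $m>2d$ and no feature is nominal, then $\tau_T(m)\le2^{2N+1}(2W(m))^N$. In this case $\sigma\ge m/2$, so $G(m,\sigma)\ge W(m)^N/2$. ∎

## Appendix B. Building samples from chains

From now on, label the leaves alternately $0,1,0,\dots$ from left to right. For $b\in\{0,1\}^V$, let $f(b)$ be the label reached by going right at $v$ exactly when $b_v=1$.

For a node $v$, let $E_v$ be the set of $b$ that follow three paths:

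- the path from the root to $v$;
- the path from the left child of $v$ to its rightmost leaf;
- the path from the right child of $v$ to its leftmost leaf.

Membership in $E_v$ does not involve $b_v$. The two leaves are consecutive, so on $E_v$ the function $f$ is identically $b_v$ or identically $1-b_v$.

### B.1 Chains and batches

A *chain of length $q$* on a finite set $Z$ is a sequence $B_1\le\dots\le B_q$ in $\{0,1\}^Z$, with repetitions allowed. A feature of effective size at least $q$ can represent any such chain. Give example $z$ the value $1+|\{j:B_j(z)=0\}|$. Then $B_j$ is the indicator of $x_i\le j$. For a nominal feature we have $q=1$ and use the test $x_i=1$.

Order the features by decreasing $q_i(\lambda)$. Put
$$P=\lfloor p/\lambda\rfloor\ge p/(2\lambda),\qquad \bar q_a=q_{aP}(\lambda)\quad(a\in[\lambda]).$$
A *batch* on $Z$ is a list of $\lambda$ chains of lengths $\bar q_1,\dots,\bar q_\lambda$. The features can represent any $P$ batches simultaneously: use feature $(a-1)P+j$ for chain $a$ of batch $j$.

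Define
$$\bar G(\sigma)=\sum_{a\in[\lambda]^V}w_\sigma\big((\bar q_{a_v})_v\big),\qquad\text{so that}\quad1\le\bar G(\sigma)\le\lambda^{2N}.$$

**Lemma 11.** If $P\ge\lambda$, then $G(\lambda,\sigma)\le(2P)^N\bar G(\sigma)$.

*Proof.* Let $\phi\ge0$ be nondecreasing, with $\phi(q)\le q\phi(1)$. The first $P$ terms of $\sum_i\phi(q_i(\lambda))$ sum to at most $P\lambda\phi(1)\le P\sum_a\phi(\bar q_a)$. A term with $aP<i\le(a+1)P$ is at most $\phi(\bar q_a)$, and $p\le(\lambda+1)P$. Hence
$$\sum_i\phi(q_i(\lambda))\le2P\sum_a\phi(\bar q_a).$$
Apply this to each argument of $w_\sigma$ in turn. ∎

### B.2 Designs

A *design* on $Z$ gives each node $v$ a number $M_v\ge1$ of batches, called its *load*. It *realizes* $y\in\{0,1\}^Z$ if every node $v$ can select a vector $B_v$ from one of its chains so that
$$y(z)=f\big((B_v(z))_v\big)\quad\text{for all }z\in Z.$$
If several designs on $Z$ have total load at most $P$, there is one sample on which $T$ realizes every labeling realized by any of them. The *empty design* has $Z=\varnothing$ and all loads equal to 1.

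**Lemma 12 (Padding).** Suppose a design with loads $M_v$ realizes every labeling in $Y$.

1. Let $Y'$ be a nonempty set of labelings of new examples. Then $Y\times Y'$ can be realized by multiplying the load of any one node by $|Y'|$.
2. Suppose all $M_v\le R$, and $2^x\prod_vM_v\le(R/2)^N$ for an integer $x\ge0$. Then $Y\times\{0,1\}^x$ can be realized with all loads at most $R$.

*Proof.* For the first part, choose a node $v$ and some $b\in E_v$. At each $u\ne v$, extend all vectors by the constant $b_u$ on the new examples. At $v$, copy each batch once for each $y'\in Y'$. Extend the vectors of that copy by $y'$ or by its complement, according to the form of $f$ on $E_v$.

For the second part, add one example at a time by doubling the smallest load. Before each step the product of the loads is at most $(R/2)^N$, so the smallest load is at most $R/2$. ∎

## Appendix C. A design that realizes many labelings

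Padding makes no use of the thresholds. We now exploit them by drawing the chains at random. Fix the parameters
$$\beta=\frac1{6N^2},\qquad\alpha=\frac{\beta^3}2,\qquad\delta=\frac{\beta^6}N,\qquad\varepsilon=\frac{\delta^2}{144N},\qquad\kappa=\frac{5N}\alpha.$$
Each of them and each reciprocal is at most $(2N)^{O(1)}$.

### C.1 Routing probabilities

**Lemma 13.** There are numbers $\rho_v$ such that independent bits with $\Pr[b_v=1]=\rho_v$ have the following properties.

1. $\Pr[f(b)=1]=\frac12$, and this remains true after any change of the $\rho_v$ at inner nodes.
2. Every leaf is reached with probability at least $\beta$.

*Proof.* Working downward, assign to each node a target $\mu_v$ for the probability that its subtree outputs 1. The root has target $\frac12$.

An inner node passes its target to both children, and chooses between them in proportion to their numbers of leaves.

A node with exactly one leaf child, labeled $y_0$, goes to that leaf with probability $1/(4N)$. Its other child gets the target $\mu_v+(\mu_v-y_0)/(4N-1)$. At most $N-1$ such changes occur along a path, so by induction all targets lie in $[\frac14,\frac34]$.

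A node with two leaf children goes to the one labeled 1 with probability $\mu_v$.

Upward induction shows that every target is met, whatever the probabilities at inner nodes. On the path to a leaf, the inner nodes contribute at least $2/(N+1)\ge1/N$, by telescoping. The outer nodes before the last contribute at least $\frac34$, and the last contributes at least $1/(4N)$. The product exceeds $\beta$. ∎

It follows that the bits along any downward path take their required values with probability at least $\beta$. In particular, $\rho_v\in[\beta,1-\beta]$ and $\Pr[E_v]\ge\beta^3$.

### C.2 Sharing the information among the nodes

For $S\subseteq V$, let $H(S)$ be the conditional entropy of $y=f(b)$ given $b_S$, under the distribution of Lemma 13.

**Lemma 14.** There are $r_v>0$ with sum 1 such that, for every nonempty proper subset $S$ of $V$,
$$\sum_{v\notin S}r_v\le H(S)-\delta.$$

*Proof.* The case $N=1$ is trivial, so assume $N\ge2$. Put $\varphi(S)=1-H(S)=I(y;b_S)$.

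**Step 1.** We show that every nonempty proper $S$ satisfies
$$1-\varphi(S)-\varphi(V\setminus S)=I(b_S;b_{V\setminus S}\mid y)\ge\beta^6. \tag{4}$$
The equality follows from the independence of the bits and $\varphi(V)=1$.

Draw $y$ uniformly, then draw $b$ and $b'$ independently, each conditioned on $f=y$. Let $b''=(b_S,b'_{V\setminus S})$. The mutual information in (4) is the relative entropy of the law of $(y,b)$ with respect to that of $(y,b'')$. Since $f(b)=y$ always, it is at least
$$-\log\Pr[f(b'')=y]\ge\Pr[f(b'')\ne y].$$

There are a node $u$ and a child node $v$ of $u$ with exactly one of them in $S$. As (4) is symmetric, assume $u\in S$. Fix a path from the other child of $u$ to a leaf, with label $y_0$. Let $E$ prescribe this path and all bits prescribed by $E_v$ except $b_u$. Consider two subevents of $E$:

- in $A$, node $u$ points toward $v$, and $v$ points toward the label $y_0$;
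- in $A'$, node $u$ points away from $v$, and $v$ points toward the label $1-y_0$.

Both imply $f=y_0$. Each prescribes three disjoint downward paths, so each has probability at least $\beta^3$. If $b\in A$ and $b'\in A'$, then $f(b'')=1-y_0$. Thus $\Pr[f(b'')\ne y]\ge\frac12(2\beta^3)^2\ge\beta^6$.

**Step 2.** For $v\notin S$, independence gives
$$\varphi(S\cup\{v\})-\varphi(S)=I(b_v;y,b_S),$$
which is nondecreasing in $S$. Given an ordering of $V$, let $r_v$ be this increment with $S$ the set of predecessors of $v$. Write $r(S)=\sum_{v\in S}r_v$. Telescoping gives $r(V)=1$ and $r(S)\ge\varphi(S)$ for all $S$. If a nonempty proper $S$ comes last in the ordering, then (4) gives $r(S)\ge\varphi(S)+\beta^6$.

For nonempty proper $S$, consider the convex sets
$$\{r:\ r(V)=1,\ r(S)\ge\varphi(S)+\delta\}.$$
Any $N$ of them have a common point, namely the average of $N$ corresponding vectors from the previous paragraph. They lie in an affine space of dimension $N-1$, so by Helly's theorem they all have a common point. This point satisfies the required inequalities, and the singletons show that $r_v>0$. ∎

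We also need to perturb the probabilities. Call $\rho'$ *near* $\rho$ if $\|\rho'-\rho\|_\infty\le\varepsilon$. Generate the bits for all such $\rho'$ together as $\mathbb 1[U_v\le\rho'_v]$, where the $U_v$ are independent and uniform on $[0,1]$.

**(P1)** For each $v$, there is an event of probability at least $\alpha$, independent of $U_v$, on which $E_v$ holds for all $\rho'$ near $\rho$.

Indeed, require $E_v$ for $\rho$, and $|U_u-\rho_u|>\varepsilon$ for all $u\ne v$. The probability is at least $\beta^3-2N\varepsilon\ge\alpha$.

**(P2)** Under any $\rho'$ near $\rho$, the conditional entropy of $f(b)$ given $b_S$ is at least $H(S)-\delta/4$.

Indeed, $H(S)=\mathbb E\,h(\Pr[f=1\mid b_S])$. The inner probability changes by at most $N\varepsilon$, and so does the law of $b_S$ in total variation. Since $|h(x)-h(x')|\le h(|x-x'|)$, the total change is at most $2\sqrt{N\varepsilon}+N\varepsilon\le\delta/4$.

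### C.3 The random design

**Lemma 15.** There is an absolute constant $C_1$ with the following property. Suppose $\lambda\ge(2N)^{C_1}$, and let $n,\zeta$ be integers with $\sqrt\lambda\le n\le\lambda$ and $1\le\zeta\le n/4$. Then some design on $n$ examples realizes at least $2^{n-2\zeta-4}$ labelings and satisfies
$$\prod_vM_v\le2^{n-2\zeta}\min\left\{1,\ \frac{\big((2N)^{C_1}\lambda/n\big)^N}{\bar G(\sqrt{\zeta\lambda})}\right\}. \tag{5}$$

*Proof.* For $C_1$ large enough, $n\ge(2N)^{C_1/2}$ implies
$$\sqrt n\ge2\kappa,\qquad n^{4N}\le2^{n/2-2},\qquad2^Ne^{-n\delta^2/96}\le\tfrac18,\qquad4^Nn^{4N}2^{-n\delta/2}\le\tfrac18. \tag{6}$$

**Step 1: admissible thresholds.** Put $D=\lceil\kappa\lambda/(\varepsilon n)\rceil\ge2$ and $c_a=\lfloor(\bar q_a-1)/D\rfloor$. Then
$$2c_a+1\le\bar q_a\le D(c_a+1),\qquad\kappa c_a/n\le\varepsilon.$$
For $t\in\mathbb R^V$ with $\rho+\kappa t/n$ near $\rho$, let $F(t)=\Pr[f=1]-\frac12$ under these perturbed probabilities. Call $(a,t)\in[\lambda]^V\times\mathbb Z^V$ *admissible* if
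$$|t_v|\le c_{a_v}\ \text{ for all }v,\qquad|F(t)|\le\tfrac12\sqrt{\zeta/n}.$$
Let $g$ be the number of admissible pairs. Then $1\le g\le\lambda^{2N}\le n^{4N}$. We claim that
$$g\ge\Big(\frac\alpha{2ND}\Big)^N\bar G(\sqrt{\zeta\lambda}). \tag{7}$$

Every partial derivative of $F$ is at most $\kappa/n$ in absolute value. At an outer node $u$, the function $f$ is monotone in $b_u$. So $\partial_uF$ has constant sign, and $|\partial_uF|\ge\alpha\kappa/n$ by (P1). By Lemma 13, $F$ vanishes whenever all outer coordinates vanish.

Fix $a$, and let $u$ be an outer node maximizing $c_{a_u}$. For each $v\ne u$, choose an integer $t_v$ with $|t_v|\le\alpha c_{a_v}/N$. The number of options is at least
$$\max\{1,\alpha c_{a_v}/N\}\ge\frac{\alpha\bar q_{a_v}}{2ND}.$$
At $t_u=0$ we then have $|F|\le\alpha\kappa c_{a_u}/n$. Hence $F$ vanishes at some real value $t_u^*\in[-c_{a_u},c_{a_u}]$.

Every integer of this interval within distance $\sqrt{\zeta n}/(2\kappa)\ge1$ of $t_u^*$ gives an admissible pair. The number of such integers is at least
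$$\min\Big\{c_{a_u}+1,\frac{\sqrt{\zeta n}}{4\kappa}\Big\}\ge\frac{\min\{\bar q_{a_u},\sqrt{\zeta\lambda}\}}D.$$
Multiplying these counts and summing over $a$ proves (7).

**Step 2: loads and chains.** Start with $M_v=2^{\lceil r_vn\rceil}$, where $r$ comes from Lemma 14. Halve loads exceeding 1, one at a time, until $M=g\prod_vM_v$ satisfies
$$2^{n-2\zeta-3}<M\le2^{n-2\zeta-2}.$$
This is possible because initially $M\ge2^n$, whereas $g\le2^{n/2-2}$. Together with (7) and $g\ge1$, this gives (5).

For each node $v$, batch $j\in[M_v]$, index $a\in[\lambda]$ and example $z$, draw an independent uniform variable $U_{v,j,a,z}$. Chain $a$ of that batch consists of the vectors
$$z\longmapsto\mathbb 1\big[U_{v,j,a,z}\le\rho_v+\kappa t/n\big],\qquad t=-c_a,\dots,c_a,$$
with repetitions added to reach length $\bar q_a$.

A *choice* $\xi$ consists of one batch at each node and an admissible pair $(a,t)$. There are $M$ choices. Each selects a vector at every node and produces a labeling $y_\xi$. The coordinates of $y_\xi$ are independent, with mean $\frac12+F(t)$.

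**Step 3: typical choices.** For nonempty proper $S\subset V$, let $L_{\xi,S}(y)$ be the conditional probability that $y_\xi=y$, given the vectors that $\xi$ selects at the nodes of $S$. Call $\xi$ *typical* if, for all such $S$,
$$L_{\xi,S}(y_\xi)\le2^{-n(H(S)-\delta/2)}.$$

The variable $-\log L_{\xi,S}(y_\xi)$ is a sum of $n$ independent copies of a nonnegative variable $X$. By (P2), $\mathbb EX\ge H(S)-\delta/4$. Also, $\mathbb EX^2\le2\max_{0<x\le1}x\log^2x<3$.

For independent copies of a nonnegative variable and $s>0$, we have (Maurer, 2003)
$$\Pr\Big[\sum_{z=1}^nX_z\le n(\mathbb EX-s)\Big]\le\exp\Big(-\frac{ns^2}{2\mathbb EX^2}\Big).$$
Take $s=\delta/4$ and sum over $S$. By (6), a fixed choice is atypical with probability at most $\frac18$.

**Step 4: collisions.** Fix $\xi$. We bound the expected number of typical choices $\xi'\ne\xi$ with $y_{\xi'}=y_\xi$. Let $t,t'$ be their threshold vectors, and let $S$ be the set of nodes at which they use the same chain of the same batch.

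*Case $S=\varnothing$.* The labelings are independent. They agree at each example with probability
$$\tfrac12+2F(t)F(t')\le\tfrac12(1+\zeta/n).$$
These choices contribute at most $M2^{-n}e^\zeta\le e/16$.

*Case $\varnothing\ne S\ne V$.* Condition on all the uniform variables of the chains used by $\xi$. This fixes $y_\xi$ and the vectors of $\xi'$ at the nodes of $S$. The other vectors of $\xi'$ are independent of the conditioning. The conditional probability of a collision is therefore $L_{\xi',S}(y_\xi)$.

If this value exceeds $2^{-n(H(S)-\delta/2)}$, a collision makes $\xi'$ atypical. So $\xi'$ is typical and collides with probability at most $2^{-n(H(S)-\delta/2)}$. By Lemma 14, the number of choices with this $S$ is at most
$$g\prod_{v\notin S}M_v\le n^{4N}2^N2^{n(H(S)-\delta)}.$$
By (6), all such $S$ together contribute at most $\frac18$.

*Case $S=V$.* Only the thresholds differ. Let $s=\|t-t'\|_\infty\ge1$ be attained at $v$. The labels of an example differ if the event in (P1) occurs and its uniform variable at $v$ lies between the two thresholds. This has probability at least $\alpha\kappa s/n=5Ns/n$, independently for each example. The contribution is at most
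$$\sum_{s\ge1}(2s+1)^Ne^{-5Ns}\le\sum_{s\ge1}(3e^{-5})^{Ns}<\tfrac1{40}.$$

Finally, $\frac18+\frac e{16}+\frac18+\frac1{40}<\frac12$. Thus each choice, with probability above $\frac12$, is typical and shares its labeling with no other typical choice. Some outcome has at least $M/2>2^{n-2\zeta-4}$ such choices, and their labelings are distinct. ∎

## Appendix D. Proof of the lower bounds

### D.1 Proof of the lower bound of Theorem 5

Put $\gamma=63/64$. Since $\sup_jj^4\gamma^{(j-1)/N}=O(N^4)$, there is an absolute constant $C_2$ such that
$$64Nj^4\gamma^{(j-1)/N}\le(2N)^{C_2-C_1}\qquad\text{for all }j\ge1. \tag{8}$$
Let $C_3\ge C_1$ be an absolute constant, large in terms of $C_2$.

**Few features.** Suppose $\lambda<(2N)^{C_3}$. Padding the empty design with $R=P/N$ gives $d\ge N\log(P/(2N))-1$, which is also trivially true if $P<2N$. Since $G(\lambda,\sqrt\lambda)\le(p\lambda)^N$, we obtain
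$$d\ge\log G(\lambda,\sqrt\lambda)-N\log(4N\lambda^2)-1.$$
This proves the bound in this case.

**Many features.** Suppose $\lambda\ge(2N)^{C_3}$. Write $\bar G=\bar G(\sqrt\lambda)$, and set
$$m=\big\lfloor\log(P^N\bar G)-C_2N\log2N\big\rfloor,\qquad J=\lceil90N\log\lambda\rceil.$$
Then $\gamma^J\le\lambda^{-2N}\le1/\bar G$. For $1\le j\le J$, put
$$n_j=\Big\lfloor\frac\lambda{4j^2}\Big\rfloor,\qquad R_j=\frac P{4Nj^2},$$
and let $R_0=P/(4N)$. Because $P\ge2^{\lambda-2}/\lambda$, a large enough $C_3$ ensures
$$P\ge\lambda,\qquad n_j\ge\frac\lambda{8j^2}\ge\sqrt\lambda,\qquad R_j\ge2^{\lambda/2},\qquad\sum_jn_j\le\frac\lambda2\le m.$$

Take $m$ examples, containing disjoint blocks $Z_1,\dots,Z_J$ of sizes $n_1,\dots,n_J$. Apply Lemma 15 on $Z_j$ with $\zeta=1$. Let $Y_j$ consist of exactly $2^{n_j-6}$ realized labelings, and let $\overline Y_j$ be its complement, of size $\gamma2^{n_j}$.

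We classify the labelings of the whole sample by the first $j$ for which the restriction to $Z_j$ lies in $Y_j$, and build one design for each class.

For class $j$, start from the design on $Z_j$. Pad it at the root with $\overline Y_1\times\dots\times\overline Y_{j-1}$. Every load is then at most $2^{n_1+\dots+n_j}\le R_j$. There remain $x=m-n_1-\dots-n_j$ examples. By (5) and (8), the current loads satisfy
$$2^x\prod_vM_v\le\frac{2^m\gamma^{j-1}}{\bar G}\big(8j^2(2N)^{C_1}\big)^N\le\Big(\frac P{8Nj^2}\Big)^N=(R_j/2)^N.$$
Lemma 12 now realizes all of class $j$ with loads at most $R_j$.

The remaining labelings restrict to $\overline Y_1\times\dots\times\overline Y_J$. Pad the empty design with this set, so that every load is at most $2^{\lambda/2}\le R_0$. With $x=m-\sum_jn_j$, we have
$$2^x\prod_vM_v=2^m\gamma^J\le\big(P/(2N)^{C_2}\big)^N\le(R_0/2)^N.$$
Lemma 12 realizes this last class with loads at most $R_0$.

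The total load is at most $N\sum_{j=0}^JR_j<P$. Hence $T$ shatters $m$ examples. Lemma 11 gives
$$d\ge m\ge\log G(\lambda,\sqrt\lambda)-O(N\log2N),$$
and (2) completes the proof. ∎

### D.2 Proof of the lower bound of Theorem 6

Put $\eta=m-d+1$.

**Small samples.** Suppose $m\le24N^2\lambda$, which by (3) includes the range $m\le2d$. By (1) and Theorem 5,
$$G(m,\sqrt{m\eta})\lesssim G(\lambda,\sqrt{\lambda\eta})\lesssim\sqrt\eta\,2^d. \tag{9}$$
If $\lambda<(2N)^{C_3}$, then $\eta\le(2N)^{O(1)}$ and the bound $\tau_T(m)\ge2^d$ suffices.

Otherwise, apply Lemma 15 with
$$n=\lfloor\lambda/4\rfloor,\qquad\zeta=\min\{\lceil\eta/4\rceil,\lfloor n/4\rfloor\}.$$
Note that $\eta=O(N^2\zeta)$. Let $x\le m-n$ be the largest integer with $2^x\prod_vM_v\le(P/(2N))^N$. It is nonnegative, since $m\ge\lambda$ and $\prod_vM_v\le2^n\le P/(2N)$. Padding with $R=P/N$ gives
$$\tau_T(m)\ge2^{x+n-2\zeta-4}.$$

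If $x=m-n$, the right side is at least $2^{d+\eta/2-7}\ge2^{d-7}\sqrt\eta$, and (9) concludes. If $x<m-n$, the maximality of $x$, (5), Lemma 11 and (1) give
$$\tau_T(m)\gtrsim P^N\bar G(\sqrt{\zeta\lambda})\gtrsim G(\lambda,\sqrt{\zeta\lambda})\gtrsim G(\lambda,\sqrt{\eta\lambda}),$$
and (9) concludes again.

**Large samples.** Suppose $m>24N^2\lambda$ and no feature is nominal. As $G(m,\sigma)\le W(m)^N$ for every $\sigma$, it suffices to show $\tau_T(m)\gtrsim W(m)^N$.

First suppose some feature has $q=q_i(m)\ge W(m)/N$. Take $q$ examples with distinct values of this feature. Any $N$ of the $q-1$ gaps can serve as the thresholds of the nodes in left-to-right order. With alternating leaf labels, different sets of gaps give different labelings. Thus $\tau_T(m)\ge(q/(2N))^N$ if $q\ge2N$, and this inequality is trivial otherwise.

Now suppose every effective size is below $W(m)/N$. We can form $N$ disjoint groups of features, each of total effective size between $W(m)/(2N)$ and $W(m)/N$. To form a group, take one remaining feature of size at least $W(m)/(2N)$ if there is one, and otherwise accumulate features until this size is reached.

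Give each node $v$ one group and a block $X_v$ of $n=\lfloor m/N\rfloor$ examples. Note that $n-\lambda\ge m/(2N)$. Each feature $i$ in the group of $v$ represents a chain of length $\min\{q_i(m),n-\lambda\}\ge q_i(m)/(2N)$, defined as follows:

- on the first $\lambda$ examples of $X_v$, every vector spells $i-1$ in binary;
- on the other examples of $X_v$, the vectors are strictly increasing;
- on $X_u$ for $u\ne v$, every vector is constant, with the value prescribed by $E_u$ if there is one.

Node $v$ then has at least $W(m)/(4N^2)$ distinct restrictions to $X_v$. The tree outputs the selected restriction, up to a fixed complementation, whatever the other nodes select. Hence $\tau_T(m)\ge(W(m)/(4N^2))^N$. ∎
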